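# Posterior Contraction for Bayesian Mixtures of Network Response Regressions: A Short Proof from a Pointwise Bound on the Posterior Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha and Guhaniyogi (2021) cluster subjects by regressing their brain networks on scalar predictors through a Bayesian mixture with low-rank coefficients. Their main theorem gives a nearly parametric Hellinger contraction rate when the number of nodes, the rank and the number of components grow with the sample size. This article gives a short, self-contained proof of that theorem. We bound the density of the posterior with respect to the prior at every parameter value and for every dataset. The theorem follows by taking the geometric mean of this bound at an arbitrary parameter and at the true one. No sieve, covering number, test or Kullback–Leibler neighborhood is needed, and no general contraction theorem is invoked. The same calculation gives an explicit inequality at every sample size.

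*Keywords:* Bayesian mixture modeling, Hellinger affinity, Network response, Posterior contraction, Regret bound.

## 1 Introduction

Connectome studies record an undirected network and some scalar traits for each subject, and the relationship between the two may differ across groups of subjects. Guha and Guhaniyogi (2021) describe such data by a mixture of regressions with low-rank matrix coefficients, using a spike-and-slab prior to select nodes. Their Theorem 3.1 shows that the posterior concentrates around the true conditional density of the network.

The original proof, which is the only one we know of, verifies the three conditions of a general theorem of Jiang (2007), itself based on tests. It constructs a sieve and bounds the prior mass outside it. It estimates the entropy of the sieve with a theorem of Genovese and Wasserman (2000). Finally, it bounds the prior mass of a Kullback–Leibler neighborhood using Anderson's inequality, a bound on polynomial roots and a Dirichlet small ball estimate.

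We replace these steps, and the general theorem behind them, by one deterministic inequality. Let $L(\theta)$ be the likelihood, $m$ the marginal likelihood, and $U$ the vector of all $d$ latent coordinates in the parameter $\theta$. For a network with $p$ nodes we show that

$$
L(\theta)/m\le \exp\{K+\tfrac23\|U\|^2\}\qquad\text{for every }\theta\text{ and every dataset},\tag{1}
$$

where $K$ is of order $d\log(np)$. If $\theta_T$ is the true parameter, then

$$
\frac{L(\theta)}{m}=\sqrt{\frac{L(\theta)}{m}}\;\sqrt{\frac{L(\theta_T)}{m}}\;\sqrt{\frac{L(\theta)}{L(\theta_T)}}.\tag{2}
$$

Inequality (1) controls the first two factors, and the expectation of the third is the $n$th power of the Hellinger affinity. The proof of (1) rests on the absence of self-loops. Each edge coefficient is the inner product of two *different* latent vectors, so its mean is unchanged when the latent coordinates receive independent centered perturbations. The resulting average loss in the log-likelihood of a mixture component therefore does not involve the responses.

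The ingredients have earlier sources. Integrating the square root of the likelihood ratio is the device of Walker and Hjort (2001), who also pass to the ordinary posterior by controlling a maximized likelihood. Bariletto and Walker (2026) prove consistency by bounding the largest likelihood ratio over sets that carry the posterior, and they expand mixture marginal likelihoods over partitions. These two works are the closest to our use of (2). Rates without entropy conditions are known for fractional posteriors (Zhang, 2006; Martin *et al.*, 2012; Bhattacharya *et al.*, 2019), including in mixture models (Chérief-Abdellatif and Alquier, 2018). The theorem at hand concerns the ordinary posterior, for which the corresponding bound of Zhang (2006) uses a bracketing cover.

In online learning, (1) would be called a regret bound. Kakade and Ng (2004) prove such bounds for generalized linear models by averaging the log-likelihood around a given parameter, and Lemma A.2 adapts their argument to bilinear coefficients. Lemma A.1 is a version of a classical estimate in universal coding (Krichevsky and Trofimov, 1981). General links between regret and statistical risk are developed by Grünwald and Mehta (2017). Our contribution is the observation that (1) holds on the whole unbounded parameter space of the network mixture, and that it does the work of both the entropy and the prior concentration arguments.

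Section 2 fixes the model and prior, Section 3 states the results, and Section 4 offers closing remarks. All proofs are in Appendix A, and none depends on the works cited above.

## 2 Mixture of Network Response Regressions: Model and Prior Formulation

### 2.1 Notations and Framework

We work in the setting of Section 3.1 of Guha and Guhaniyogi (2021). There are $p=p_n\ge2$ nodes and $H=H_n$ mixture components, and the latent dimension is $R=R_n$. A network is identified with its vector of edge weights $y\in\mathbb R^{p(p-1)/2}$. The predictor $x$ is a scalar with $|x|\le1$ and distribution $\nu_x$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\phi$ is the standard normal density in the dimension of its argument, and $\Phi$ is the univariate standard normal distribution function. We write $a_n\prec b_n$ when $a_n/b_n\to0$.

### 2.2 Model and Prior Distributions

Node $k$ has a latent vector $u_{h,k}\in\mathbb R^R$ in component $h$. Stack these vectors into $U\in\mathbb R^d$, where $d=HRp$. With mixture weights $\omega=(\omega_1,\dots,\omega_H)$ and $\theta=(\omega,U)$, the model is

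$$
f_\theta(y\mid x)=\sum_{h=1}^H\omega_h\,\phi\big(y-xB_h(U)\big),\qquad B_h(U)=\big(u_{h,j}'u_{h,k}\big)_{1\le j<k\le p}.
$$

The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d. with conditional density $f_T=f_{\theta_T}$, where $\theta_T=(\omega_T,U_T)$ may depend on $n$.

Under the prior $\Pi$, the weights are independent of $U$, and

$$
\omega\sim \text{Dirichlet}(\alpha_1,\dots,\alpha_H),\qquad
u_{h,k}\mid\zeta_h\overset{\text{ind}}{\sim}\zeta_hN(0,I_R)+(1-\zeta_h)\delta_0,\qquad
\zeta_h\overset{\text{iid}}{\sim}\text{Beta}(a,b),
$$

with $a,b>0$ fixed. Put $\rho=a/(a+b)$. We use only two properties of the prior on $U$:

$$
E_\Pi\, g(U)\ge\rho^d\int_{\mathbb R^d} g(v)\phi(v)\,dv\quad\text{for measurable }g\ge0,
\qquad\qquad E_\Pi\, e^{\|U\|^2/3}\le3^{d/2}.\tag{3}
$$

The first holds because all latent vectors come from the slab with probability $(E\zeta_1^p)^H\ge\rho^{Hp}\ge\rho^d$. The second holds because $U$ is a standard normal vector with some coordinates set to zero, and $Ee^{Z^2/3}=\sqrt3$ for $Z\sim N(0,1)$.

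Guha and Guhaniyogi (2021) leave the Dirichlet parameters unspecified. Our finite sample bound allows any positive values. For asymptotic statements we take $n^{-\kappa}\le\alpha_h\le\kappa$ for all $h$ and all large $n$, where $\kappa$ is an arbitrary positive constant. In the setting of Theorem 3.1(b), this range includes the usual choices $\alpha_h=\alpha$ and $\alpha_h=\alpha/H_n$, since condition (i) there gives $H_n\le n$ eventually.

## 3 Convergence Rate for Predictive Densities

Write $L(\theta)=\prod_{i=1}^nf_\theta(y_i\mid x_i)$ and $m=E_\Pi L\in(0,\infty)$. The posterior $\Pi_n$ has density $L/m$ with respect to $\Pi$. Accuracy is measured by the integrated Hellinger distance, defined by

$$
\mathcal D_H^2(f,f_T)=\iint\Big(\sqrt{f(y\mid x)}-\sqrt{f_T(y\mid x)}\Big)^2dy\,\nu_x(dx).
$$

### 3.1 Main Results

Let $A=\sum_h\alpha_h$, and set

$$
W=A\log(en)+\sum_{h=1}^H\log\frac{n}{\min(\alpha_h,1)},\qquad
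\Delta_n=W+\frac d2\log\frac{12np}{\rho^2}+\frac{\|U_T\|^2}{3}.
$$

**Theorem 3.1** *(a) For every $n\ge1$, every $\theta_T$ and every $t>0$,*

$$
E_{f_T}\,\Pi_n\{\mathcal D_H(f_\theta,f_T)>t\}\le e^{\Delta_n-nt^2/2}.\tag{4}
$$

*(b) Let $0<\epsilon_n<1$ and $n\epsilon_n^2\to\infty$. Suppose that, for some sequence $C_n$,*

*(i) $H_nR_np_n\log p_n\prec n\epsilon_n^2$;*

*(ii) $H_nR_np_n\log(1/\epsilon_n^2)\prec n\epsilon_n^2$;*

*(iii) $1-\Phi(C_n)\le e^{-4n\epsilon_n^2}$ for all large $n$;*

*(iv) $H_nR_np_n\log C_n\prec n\epsilon_n^2$;*

*(v) $\limsup_{n\to\infty}\max_{h\le H_n}\sum_{k=1}^{p_n}\|u_{T,h,k}\|<\infty$.*

*Then*

$$
\lim_{n\to\infty}P_{f_T}\Big[\Pi_n\{\mathcal D_H(f_\theta,f_T)>4\epsilon_n\}<2e^{-n\epsilon_n^2}\Big]=1.\tag{5}
$$

Part (b) is Theorem 3.1 of Guha and Guhaniyogi (2021), with the same constants. They impose (v) for all $h\le H_n$, and their proof uses one bound common to all $h$, which the maximum makes explicit. Their statement also names a sequence $D_n$ that enters no condition. In our proof, conditions (i)–(v) serve only to show that $\Delta_n\prec n\epsilon_n^2$.

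**Corollary 3.2** *Suppose that (v) holds, $p_n=O(n^\tau)$ with $0\le\tau<1$, $R_n=O((\log n)^{k_1})$ and $H_n=O((\log n)^{k_2})$. There is a constant $M$ such that (5) holds whenever*

$$
\epsilon_n\ge M\,n^{-(1-\tau)/2}(\log n)^{(k_1+k_2+1)/2}.
$$

This includes Corollary 3.2 of Guha and Guhaniyogi (2021), where the power of the logarithm is $(k_1+k_2)/2+2$.

## 4 Conclusion and Future Work

The contraction theorem for mixtures of network response regressions follows from a single pointwise bound on the posterior density. The tools are the moments of the Dirichlet distribution, Jensen's inequality, Tonelli's theorem and Markov's inequality. The resulting bound (4) is explicit and places no restriction on the true weights, which may be arbitrarily small or zero.

Like the original theorem, the argument concerns Gaussian edges with known variance. With an unknown variance the likelihood can be unbounded, so (1) cannot be expected to hold unchanged. Finding an equally simple substitute in that case is a natural next step.

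## A Appendix

Fix any responses $y_1,\dots,y_n$ and any predictors with $|x_i|\le1$. For an allocation $c\in\{1,\dots,H\}^n$ of subjects to components, put

$$
w_c(\omega)=\prod_{i=1}^n\omega_{c_i},\qquad g_c(U)=\prod_{i=1}^n\phi\big(y_i-x_iB_{c_i}(U)\big).
$$

Expanding the product that defines $L$, and using the prior independence of $\omega$ and $U$, gives

$$
L(\theta)=\sum_cw_c(\omega)\,g_c(U),\qquad m=\sum_c(E_\Pi w_c)(E_\Pi g_c).\tag{6}
$$

The two lemmas compare these sums term by term.

**Lemma A.1** *For every $c$ and $\omega$, we have $w_c(\omega)\le e^{W}E_\Pi w_c$.*

**Proof** Let $n_h=\#\{i:c_i=h\}$ and $N=n!/\prod_hn_h!$. Then $Nw_c(\omega)\le1$, because it is a multinomial probability. Write $(z)_k=z(z+1)\cdots(z+k-1)$, with $(z)_0=1$. For $z>0$ and $0\le k\le n$,

$$
\frac{\min(z,1)}n\le\frac{(z)_k}{k!}\le(en)^z.
$$

This is clear for $k=0$. For $k\ge1$ it follows from $(z)_k\ge z\,(k-1)!$ and $(z)_k/k!\le\prod_{i\le k}(1+z/i)\le e^{z(1+\log n)}$. The Dirichlet moment formula now yields

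$$
N\,E_\Pi w_c=\frac{n!}{(A)_n}\prod_{h=1}^H\frac{(\alpha_h)_{n_h}}{n_h!}\ge e^{-W}\ge e^{-W}Nw_c(\omega).\qquad\blacksquare
$$

**Lemma A.2** *For every $c$ and every $U\in\mathbb R^d$,*

$$
g_c(U)\le(4np/\rho^2)^{d/2}\,e^{2\|U\|^2/3}\,E_\Pi g_c.
$$

**Proof** Let $V=(v_{h,k})$ be uniform on the cube $U+[-r,r]^d$, where $r=(np)^{-1/2}$. Its coordinates are independent, each with variance $s=1/(3np)$, and $EV=U$. Restricting the integral in (3) to this cube and applying Jensen's inequality, we get

$$
E_\Pi g_c\ge(2r\rho)^d\,E[\phi(V)g_c(V)]\ge(2r\rho)^d\exp\{E\log\phi(V)+E\log g_c(V)\}.\tag{7}
$$

Since $s\le1/3$,

$$
E\log\phi(V)=-\tfrac d2\log(2\pi)-\tfrac12(\|U\|^2+ds)\ge-\tfrac d2\log(2\pi)-\tfrac12\|U\|^2-\tfrac d6.
$$

For $j<k$, independence shows that $v_{h,j}'v_{h,k}$ has mean $u_{h,j}'u_{h,k}$ and variance $s\|u_{h,j}\|^2+s\|u_{h,k}\|^2+Rs^2$. Hence $EB_h(V)=B_h(U)$, and summing the variances over edges gives

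$$
E\|B_h(V)-B_h(U)\|^2\le ps\|U\|^2+p^2Rs^2\le\frac{\|U\|^2+d}{3n}.
$$

When the squares in $\log g_c(V)$ are expanded around $y_i-x_iB_{c_i}(U)$, the cross terms have mean zero. Therefore

$$
E\log g_c(V)=\log g_c(U)-\frac12\sum_{i=1}^nx_i^2\,E\|B_{c_i}(V)-B_{c_i}(U)\|^2\ge\log g_c(U)-\frac{\|U\|^2+d}{6}.
$$

Substituting both estimates into (7) gives

$$
E_\Pi g_c\ge\Big(\frac{2\rho^2}{\pi e^{2/3}np}\Big)^{d/2}e^{-2\|U\|^2/3}\,g_c(U),
$$

and the lemma follows because $\pi e^{2/3}/2<4$. $\blacksquare$

**Proof of Theorem 3.1**

*Proof of part (a).* Multiply the inequalities of the two lemmas and sum over $c$. By (6), this proves (1) with $K=W+\frac d2\log(4np/\rho^2)$. Applying (1) to the first two factors of (2) gives

$$
\frac{L(\theta)}m\le e^{K+\|U_T\|^2/3}\;e^{\|U\|^2/3}\sqrt{\frac{L(\theta)}{L(\theta_T)}}.\tag{8}
$$

The observations are i.i.d., so for each $\theta$ with $\mathcal D_H(f_\theta,f_T)>t$,

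$$
E_{f_T}\sqrt{\frac{L(\theta)}{L(\theta_T)}}=\Big(\iint\sqrt{f_\theta f_T}\,dy\,\nu_x(dx)\Big)^n=\Big(1-\tfrac12\mathcal D_H^2(f_\theta,f_T)\Big)^n\le e^{-nt^2/2}.
$$

Integrate (8) over these $\theta$ with respect to $\Pi$ and take expectations. By Tonelli's theorem and (3),

$$
E_{f_T}\Pi_n\{\mathcal D_H(f_\theta,f_T)>t\}\le e^{K+\|U_T\|^2/3}\,3^{d/2}\,e^{-nt^2/2}=e^{\Delta_n-nt^2/2}.
$$

*Proof of part (b).* Part (a) with $t=4\epsilon_n$ and Markov's inequality give

$$
P_{f_T}\Big[\Pi_n\{\mathcal D_H(f_\theta,f_T)>4\epsilon_n\}\ge2e^{-n\epsilon_n^2}\Big]\le e^{\Delta_n-7n\epsilon_n^2}.\tag{9}
$$

The range of the $\alpha_h$ gives $W=O(H\log n)$, and (v) gives $\|U_T\|^2\le\sum_h(\sum_k\|u_{T,h,k}\|)^2=O(H)$. Thus

$$
\Delta_n=O(d\log p+d\log n).\tag{10}
$$

By (i), $d\log p\prec n\epsilon_n^2$. Condition (iii) forces $C_n\to\infty$, so for large $n$,

$$
e^{-4C_n^2}\le\phi(C_n+1)\le1-\Phi(C_n)\le e^{-4n\epsilon_n^2}.
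$$

Hence $n\le C_n^2/\epsilon_n^2$, and (ii) and (iv) give $d\log n\le2d\log C_n+d\log(1/\epsilon_n^2)\prec n\epsilon_n^2$. It follows that $\Delta_n\prec n\epsilon_n^2$, so the right side of (9) tends to zero. $\blacksquare$

**Proof of Corollary 3.2**

Neither (9) nor (10) uses (i)–(iv). By (10), $\Delta_n=O(n^\tau(\log n)^{k_1+k_2+1})$. For $M$ large enough we therefore have $\Delta_n\le n\epsilon_n^2$ eventually, and the right side of (9) is at most $e^{-6n\epsilon_n^2}\to0$. $\blacksquare$
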